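# Exact Equilibria of the Multi-Channel Computation Offloading Game in Polylogarithmically Many Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the computation offloading game, each of $N$ mobile users either runs its task locally or uploads it over one of $M$ shared wireless channels. The standard decentralized mechanisms update one user per decision slot and need $\Omega(N)$ slots in the worst case. We show that far fewer suffice. Assume, as in the standard model, that a user's received power is the same on every channel, and let $\rho$ be the ratio of the largest received power to the smallest. Assume also that a slot provides, on each channel, one collision-free contention and one exact power measurement. We give a randomized decentralized mechanism that always ends in an exact pure Nash equilibrium and uses $O(\log(2\rho)\log(2N\rho))$ slots in expectation, for every $M$ and for arbitrary tasks and devices. For bounded $\rho$ this is $O(\log N)$. We also show that every mechanism in this signaling model needs $\Omega(\log N/\log\log N)$ slots, even with one channel and equal powers.

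## 1 Introduction

Applications such as face recognition and augmented reality ask more of a mobile device than its processor and battery can comfortably supply. Offloading the computation to a nearby cloud helps, but users who upload at the same time interfere with one another. Whether offloading pays for one user therefore depends on what the others do.

Chen [1] modeled this situation as a game on one channel and proved that it has a pure Nash equilibrium. Chen, Jiao, Li and Fu [2] extended the model to several channels. In the mechanisms of both papers, a decision slot consists of an interference measurement and a contention, after which one user updates its decision. In simulations the number of slots grows about linearly with the number of users, and no rule that moves one user per slot can do better in the worst case. All of these slots pass before any task is executed, and the user population must stay fixed while they do.

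We ask whether this delay is inherent. A power measurement adds up the signals of arbitrarily many users, so one might hope to decide for large groups at once. The obstacle is that an exact equilibrium imposes a condition on every individual. Users differ in power and in tolerance for interference, and a tiny change of load can drive a strong user off a channel, which in turn affects all the other channels.

We show that groups can nevertheless be handled without any error in the final outcome. Our results, in the model of Section 3, are the following.

- *Structure of the game.* Assign the offloading users to channels by the longest-processing-time (LPT) rule. We prove an insertion property of this rule, which lets a single number, the smallest channel load, decide whether another user can be admitted. A greedy pass then yields an equilibrium (Theorem 1).
- *A mechanism with polylogarithmic delay.* We give a mechanism that reaches an exact equilibrium in $O(\log(2\rho)\log(2N\rho))$ expected slots (Theorem 2). The bound depends neither on the number of channels nor on the users' thresholds. The base-station only reports what it receives, and at most $M$ users per slot announce their parameters.
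- *Lower bounds.* In the worst case, $\Omega(\log N/\log\log N)$ slots and $M-O(\log M)$ broadcast bits are necessary (Theorem 3). For bounded $\rho$, the worst-case slot count of our mechanism is thus optimal up to a factor $O(\log\log N)$.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat the game and the mechanism. Section 6 contains the lower bounds and Section 7 concludes. Proofs are collected in Section 8.

## 2 Related Work

The closest works are [1] and [2]. For integer parameters, Chen *et al.* in [2] bounded the number of slots by a quantity that is quadratic in $N$ and polynomial in the magnitudes of the parameters. Jošilo and Dán in [3] gave polynomial algorithms for a related game with several access points. To our knowledge, no earlier mechanism for the games of [1], [2] is guaranteed to reach an exact equilibrium in a sublinear number of slots.

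Without the option of local computing, our game is selfish load balancing on identical links. Fotakis *et al.* in [4] showed that Graham's LPT rule [5] gives an equilibrium of that game. Gairing *et al.* in [6] gave a centralized polynomial algorithm when users are restricted to subsets of links. For integer data it applies to our game, by giving each user a private link preloaded with its threshold, so centralized tractability is not new. Even-Dar and Mansour in [7] and Berenbrink *et al.* in [8] obtained concurrent protocols for identical users whose running time is doubly logarithmic in $N$. For weighted users, Berenbrink *et al.* in [9] obtained polynomial bounds. These protocols use simpler rules than ours and have no local option.

For general aggregative games in which each player has small influence, Kearns and Mansour in [10] and Cummings *et al.* in [11] computed approximate equilibria. The running time in [11] is exponential in the number of aggregates, which is $M$ here. Babichenko *et al.* in [12] showed that pure equilibria of general potential games require exponential communication. The potential functions of [1], [2] therefore do not by themselves yield a fast mechanism.

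We use several known ideas. The monotonicity of sorted load vectors goes back to Kiefer and Wolfowitz [13]. Gluing small jobs together is standard in approximation schemes for scheduling [14]. Our sketches are weighted versions of biased quantile summaries [15], and we analyze their construction as one analyzes weighted treaps [16]. The lower bounds rest on a theorem of Guha and McGregor [17] and on the counting argument for perfect hashing [18].

## 3 System Model

There are users $\mathcal N=\{1,\dots,N\}$, one base-station, and channels $1,\dots,M$. All parameters are fixed during an offloading period. The communication and computation models are those of [1], [2], except that we also allow the channels to carry different background interference.

### 3.1 Communication Model

User $n$ chooses $a_n\in\{0,1,\dots,M\}$, where $0$ means local computing and $m\ge1$ means offloading on channel $m$. Its *weight* $w_n>0$ is its received power at the base-station, which is the same on all channels. We write $w(X)=\sum_{n\in X}w_n$ and $\rho=w_{\max}/w_{\min}$.

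Channel $m$ has background interference $b_m\ge0$ and *load*
$$\ell_m=b_m+\sum_{n:\,a_n=m}w_n .$$
A user on channel $m$ sees interference $y=\ell_m-w_n$. Its rate is $R_n(y)=W\log_2\bigl(1+w_n/(\omega_n+y)\bigr)$, where $W$ is the bandwidth and $\omega_n>0$ is the noise power.

### 3.2 Computation Model

Local computing has a constant overhead. Offloading has overhead $\alpha_n/R_n(y)+\beta_n$, where $\alpha_n>0$ and $\beta_n$ depend on the task and on how the user values time and energy.

We use only two facts. The offloading overhead is strictly increasing in $y$. There is also a *threshold* $L_n\in\mathbb R$ such that offloading is better than local computing for $y<L_n$, equally good for $y=L_n$, and worse for $y>L_n$ [1, Lemma 1]. A user that never benefits has $L_n<0$. We call
$$C_n=L_n+w_n$$
the *ceiling* of user $n$. It is the largest load that the user tolerates on its own channel.

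### 3.3 Signaling Model

Initially user $n$ knows only $M$ and its own data $(n,w_n,L_n)$. A slot has two parts.

- **Contention.** Each user may contend on one channel, using an exponential backoff timer of rate $w_n$. On each channel, the user whose timer expires first announces its data to everyone. The winner is thus chosen with probability proportional to its weight.
- **Measurement.** Each user may send its pilot on one channel. The base-station broadcasts the total power received on each channel.

The announcements and measurements form the *public record*, which also determines when the mechanism stops. Every choice of a user, including its final decision, depends only on its own data, the public record and fresh random coins.

These are the two operations of [1], performed on each channel, with weighted timers and with the winner's data in its message. As in [1], measurements are exact, contention is collision-free, and users follow the protocol while it runs.

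## 4 Multi-Channel Computation Offloading Game

### 4.1 Game Formulation

Each user minimizes its own overhead. Let $\mu=\min_m\ell_m$. By Section 3.2, a profile is a Nash equilibrium exactly when the following conditions hold.

- **(E1)** Every user $n$ on a channel $m$ has $\ell_m\le\mu+w_n$, so it does not gain by changing channels.
- **(E2)** Every user $n$ on a channel $m$ has $\ell_m\le C_n$, so it does not gain by computing locally.
- **(E3)** Every user $n$ that computes locally has $L_n\le\mu$, so it does not gain by offloading.

### 4.2 Game Property

We describe profiles through groups of users that share a channel.

**Definition 1.** A *plan* $\mathcal A$ is a list of disjoint nonempty sets of users, called *blocks*. Its *schedule* is the following profile. Start from the loads $b_m$, take the blocks in order of nonincreasing weight, and put each on a currently least loaded channel. Ties are broken by list position and by channel index. Users in no block compute locally.

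Let $\mu(\mathcal A)$ be the smallest load in the schedule. It depends only on the multiset of block weights. We write $\mathcal A+B$ for the plan with block $B$ appended, and use the same notation for appending a list of blocks.

**Lemma 1.** *Every plan $\mathcal A$ has the following properties.*

*(a) If block $B$ is on channel $m$, then $\ell_m\le\mu(\mathcal A)+w(B)$.*

*(b) Adding a block of weight $\Delta$, or increasing the weight of one block by $\Delta$, increases $\mu(\mathcal A)$ by an amount in $[0,\Delta]$.*

*(c) If two lists $\mathcal Z,\mathcal Z'$ have the same total weight and all their blocks weigh at most $\delta$, then $|\mu(\mathcal A+\mathcal Z)-\mu(\mathcal A+\mathcal Z')|\le\delta$.*

The proof is in Section 8.1. Adding one block can rearrange all the lighter blocks, and so might push a user above its ceiling. The next lemma controls this effect. Call a plan *feasible* if its schedule satisfies (E2).

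**Lemma 2 (insertion).** *In the schedule of $\mathcal A+B$, every channel either has load at most $\mu(\mathcal A)+w(B)$, or carries a subset of the blocks that it carries in the schedule of $\mathcal A$. Consequently:*

*(a) If $\mathcal A$ is feasible and $\mu(\mathcal A)+w(B)\le C_n$ for all users $n$ in $\mathcal A+B$, then $\mathcal A+B$ is feasible.*

*(b) If $\mu(\mathcal A)+w(B)\le q$, then appending $B$ decreases $\sum_m(q-\ell_m)^+$ by at least $w(B)$.*

The proof is in Section 8.2.

A user in a block of $\mathcal A$ is *admitted*. Any other user is *waiting* if $L_n>\mu(\mathcal A)$, and *retired* otherwise. By Lemma 1(b), a retired user stays retired as others are admitted.

**Theorem 1.** *Start from the empty plan and visit the users in order of nonincreasing ceiling. Append $\{n\}$ whenever the visited user $n$ is waiting. The schedule of the final plan is a Nash equilibrium.*

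The proof is in Section 8.3. This procedure takes $N$ steps and needs every weight. We next remove both requirements.

## 5 Decentralized Computation Offloading Mechanism

### 5.1 Sketching a Set of Users

Suppose that every user knows whether it belongs to a set $X$. Order $X$ by weight, threshold or ceiling, in either direction, with ties broken by identity. For an interval $I$ of this order, let $P(I)$ be the total weight of the users of $X$ that precede $I$.

**Definition 2.** A *sketch* of $X$ is a partition of $X$ into intervals, each of which is either a single user that has announced its data, or a *group* $I$ with
$$w(I)\le \frac{P(I)}{24M}.\tag{1}$$
The weights of the intervals are public, and each user of $X$ knows which interval contains it.

The first interval of a nonempty sketch is always an announced user, because it has $P=0$.

To build a sketch, measure $w(X)$ and start from the single interval $X$. Call an interval of unannounced users *open* if it violates (1). An open interval is split in one slot on one channel. Its users contend, the winner becomes an announced user, and the users of the interval that precede the winner send their pilots. This gives the weights of the parts before and after the winner. Empty parts are discarded. The open intervals are processed generation by generation, $M$ at a time.

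Put $\Lambda=1+\ln(N\rho)$.

**Lemma 3.** *A sketch is built in $O(\Lambda)$ expected slots. The same bound holds for a search that splits one interval per slot and continues in only one of the two parts.*

The proof is in Section 8.4.

Lemma 1(a) gives (E1) for a block consisting of one user. A member of a group could be far lighter than its block, so it might still want to change channels. Sketching by increasing weight rules this out.

**Lemma 4.** *Suppose that the intervals of a sketch of $X$ by increasing weight are among the blocks of a plan. Then every user of $X$ satisfies (E1) in the schedule of that plan.*

The proof is in Section 8.5. The lemma allows the other blocks to be arbitrary, so a group never has to be reopened when further users are admitted.

### 5.2 Mechanism Design

The mechanism maintains a plan whose block weights are public. Every user can therefore compute the schedule for itself.

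**Definition 3.** A plan is *balanced* if its users satisfy (E1) in its own schedule and in that of every plan obtained by appending blocks. It is *ordered* if no waiting user has a larger ceiling than an admitted user. It is *good* if it is feasible, balanced and ordered.

The schedule of a good plan with no waiting user is a Nash equilibrium.

**Initial plan.** For $z\ge0$, let $\phi(z)\ge\min_m b_m$ be the level at which $\sum_m(\phi(z)-b_m)^+=z$. Order all users by decreasing ceiling, and let $S_n$ be the total weight up to and including user $n$. The set
$$X_0=\{n:\ \phi(S_n)+w_{\max}\le C_n\}$$
is an initial segment of this order. Splitting at a user $n$ reveals $C_n$ and $S_n$, so the search of Lemma 3 finds $X_0$. The initial plan is a sketch of $X_0$ by increasing weight.

**Phases.** At the start of a phase, let $p=\mu(\mathcal A)$ and let $q$ be the largest ceiling of a waiting user. Define the *slack* $s=q-p$, and put $\delta=s/8$. These numbers stay fixed during the phase.

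The *candidates* are the users that are waiting at this moment and have $C_n>q-\delta$. A candidate is *firm* if $L_n>p+\delta$, and *marginal* otherwise. Since $w_n=C_n-L_n$, every marginal user satisfies
$$6\delta<w_n<8\delta .\tag{2}$$

The phase ends when $\mu(\mathcal A)\ge p+\delta$ or no candidate is waiting. Until then every firm user wants to offload, so light firm users can be admitted in bulk. The decision of a marginal user depends on the exact value of $\mu$. However, fewer than $2M$ marginal users fit, and once one of them retires, so does every waiting user with a smaller threshold. It is therefore enough to consider the $2M$ marginal users of largest threshold.

Algorithm 1 performs one pass over the firm users and a set $K$ of marginal users. It collects heavy users in a list $\mathcal H$ and light blocks in a list $\mathcal Z$. The light users are regrouped by weight before they are admitted.

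---

**Algorithm 1:** Sweep$(K)$

1. Let $X$ consist of $K$ and the waiting firm users. Sketch $X$ by decreasing ceiling. Let $\mathcal H$ and $\mathcal Z$ be empty.
2. **For** each interval $B$ of the sketch, in order, apply the first case that holds:
   - (i) If $\mu(\mathcal A+\mathcal H)\ge p+\delta$, leave the loop.
   - (ii) If $B=\{k\}$ with $k\in K$ and $L_k\le\mu(\mathcal A+\mathcal H)$, skip $B$.
   - (iii) If $\mu(\mathcal A+\mathcal H+\mathcal Z+B)\ge p+4\delta$, call $B$ the *stopping block* and leave the loop.
   - (iv) Otherwise, append $B$ to $\mathcal H$ if $w(B)>\delta$, and to $\mathcal Z$ if $w(B)\le\delta$.
3. Sketch the users of $\mathcal Z$ by increasing weight, obtaining $\mathcal Z'$. Replace $\mathcal A$ by $\mathcal A+\mathcal H+\mathcal Z'$.
4. **If** there is a stopping block $\{k\}$ with $w_k>\delta$ and $L_k>\mu(\mathcal A)$, append it to $\mathcal A$.

---

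**Algorithm 2:** Decentralized computation offloading mechanism

1. Measure the $b_m$ in a silent slot. Sketch $\mathcal N$ by decreasing weight to learn $w_{\max}$. Build the initial plan $\mathcal A$.
2. **While** some user is waiting, run a phase:
   - (i) Sketch the waiting users by decreasing ceiling to learn $q$. Set $p$, $s$ and $\delta$.
   - (ii) Sketch the marginal users by decreasing threshold. Let $K$ be the first $2M$ of these users, or all of them if there are fewer. Run Sweep$(K)$.
   - (iii) **While** $\mu(\mathcal A)<p+\delta$ and some candidate is waiting: keep in $K$ only a waiting member of largest threshold (set $K=\varnothing$ if there is none), and run Sweep$(K)$.
3. Each user takes the decision assigned to it by the schedule of $\mathcal A$.

---

One measurement tells whether some user, or some candidate, is waiting.

### 5.3 Performance Analysis

**Lemma 5.** *The initial plan is good. If a user is waiting, the slack is less than $3w_{\max}$.*

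The proof is in Section 8.6. We next describe the effect of a sweep.

**Lemma 6.** *Suppose that, during a phase, Sweep$(K)$ starts from a good plan with $\mu<p+\delta$, and that $K$ consists of at most $2M$ waiting marginal users. Then the sweep admits total weight at most $Ms$, and the resulting plan $\mathcal A'$ is feasible and balanced. It is also ordered, provided that no marginal user outside $K$ is still waiting. Moreover, at least one of the following holds:*

*(A) $\mu(\mathcal A')\ge p+\delta$.*

*(B) No firm user and no member of $K$ is waiting.*

*(C) Some $k\in K$ is retired and satisfies $\mu(\mathcal A'+\{k\})\ge p+3\delta$.*

The proof is in Section 8.7. Outcome (C) need not finish the phase, but it shows that admitting any one marginal user would. This is why the next sweep considers only one of them.

**Lemma 7.** *A phase that starts from a good plan ends with a good plan after at most three sweeps. If a user is still waiting, the new slack is at most $7s/8$.*

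The proof is in Section 8.8. These lemmas give our main result.

**Theorem 2.** *In the model of Section 3, for all $N$ and $M$ and all weights, thresholds and backgrounds, Algorithm 2 always terminates in an exact pure Nash equilibrium. Its expected number of slots is*
$$O\bigl(\log(2\rho)\,\log(2N\rho)\bigr),$$
*with an absolute implied constant. In expectation, the public record contains $O\bigl(M\log(2\rho)\log(2N\rho)\bigr)$ numbers.*

The proof is in Section 8.9. Apart from comparisons with its own data, a user only runs the LPT rule and evaluates $\phi$. Its number of arithmetic operations is polynomial in the length of the public record.

## 6 Lower Bounds

The logarithmic growth of the slot count cannot be improved by much, and neither can the linear dependence of the record on $M$.

**Theorem 3.** *The following bounds hold even when all weights equal $1$.*

*(a) For $M=1$, every mechanism in the model of Section 3.3 that always ends in a Nash equilibrium needs $\Omega(\log N/\log\log N)$ expected slots on some instance with $N$ users.*

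*(b) Let $N=2M$. Consider any protocol in which each decision depends only on the user's own data, random coins, and a broadcast string of at most $\beta$ bits. If it reaches a Nash equilibrium with probability at least $1/2$ on every instance, then $\beta\ge M-\log_2(2M+1)-2$.*

The proof is in Section 8.10.

## 7 Conclusion

Reaching an exact equilibrium of the computation offloading game does not require a number of slots proportional to the population. With channel-independent received powers and ideal signaling, $O(\log(2\rho)\log(2N\rho))$ expected slots suffice for any number of channels. For bounded $\rho$, this matches the worst-case lower bound up to a factor $O(\log\log N)$.

The result is asymptotic, and we have not optimized its constants. It concerns the time needed to reach some equilibrium, and does not address the social cost of that equilibrium or the incentive to misreport during the protocol. It remains open whether the factor $\log(2\rho)$ is necessary, and whether similar bounds hold with noisy measurements or with received powers that vary across channels.

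## 8 Appendix

### 8.1 Proof of Lemma 1

(a) Let $D$ be the last block placed on channel $m$. The channel was least loaded at that moment, and loads never decrease. Hence $\ell_m-w(D)\le\mu(\mathcal A)$. Also $w(D)\le w(B)$.

(b) For initial loads $z$ and a sequence $u=(u_1,\dots,u_r)$ of nonnegative numbers, add each $u_i$ in turn to a smallest load. Let $g(z;u)$ be the final smallest load. We claim that if $u_i\le u_i'$ for all $i$, then
$$0\le g(z;u')-g(z;u)\le\sum_i(u_i'-u_i).\tag{3}$$

Keep the two load vectors sorted increasingly. If one dominates the other coordinatewise, it still does after $u_i'$ and $u_i$ are added to their first coordinates, and after both are sorted again. So the final vector for $u'$ dominates the one for $u$. The coordinate differences are nonnegative and sum to $\sum_i(u_i'-u_i)$, which proves (3).

Increasing one block weight by $\Delta$ weakly increases every term of the sorted weight sequence, by $\Delta$ in total. Adding a block is the case in which the old weight is zero. Thus (3) gives (b).

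(c) The blocks heavier than $\delta$ are placed first, and identically in both schedules. Let $z_m$ be the loads after they are placed. Denote the final loads by $\ell_m,\ell_m'$ and their minima by $\mu,\mu'$. Part (a) gives $\ell_m\le\max\{z_m,\mu+\delta\}$, and clearly $\ell_m'\ge\max\{z_m,\mu'\}$.

If $\mu'>\mu+\delta$, then $\ell'_m\ge\ell_m$ for all $m$, with strict inequality where $\ell_m=\mu$. This contradicts the equality of the total loads. The other direction is symmetric. ∎

### 8.2 Proof of Lemma 2

The blocks placed before $B$ are placed identically in the two schedules. Let $z$ be the loads that they produce. Let $u_0=w(B)\ge u_1\ge\dots\ge u_r$ be the weights of $B$ and of the blocks placed after it, so that $\mu(\mathcal A)=g(z;u_1,\dots,u_r)$.

In the schedule of $\mathcal A+B$, the block of weight $u_i$ goes to a channel of load $g(z;u_0,\dots,u_{i-1})$. The sequence $(u_0,\dots,u_{i-1})$ dominates $(u_1,\dots,u_i)$ term by term, and the differences telescope to $u_0-u_i$. By (3),
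$$g(z;u_0,\dots,u_{i-1})+u_i\ \le\ g(z;u_1,\dots,u_i)+u_0\ \le\ \mu(\mathcal A)+w(B).$$
This includes $i=0$, where both sequences are empty.

Hence every channel that receives $B$ or a later block ends with load at most $\mu(\mathcal A)+w(B)$. Any other channel carries only blocks placed before $B$, and it carries these in the schedule of $\mathcal A$ as well.

For (a), a channel of the first kind respects all ceilings by hypothesis. A channel of the second kind has no new user and no larger load than before.

For (b), the dichotomy shows that $\sum_m(\ell_m-q)^+$ does not increase, while $\sum_m\ell_m$ increases by $w(B)$. The claim follows from
$$\sum_m(q-\ell_m)^+=Mq-\sum_m\ell_m+\sum_m(\ell_m-q)^+ .\qquad∎$$

### 8.3 Proof of Theorem 1

When $n$ is admitted, $\mu(\mathcal A)+w_n<C_n$, and $C_n$ is at most the ceiling of every user admitted earlier. Lemma 2(a) therefore preserves (E2). All blocks are single users, so Lemma 1(a) gives (E1). A user that is not admitted is retired when visited and stays retired, which gives (E3). ∎

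### 8.4 Proof of Lemma 3

A generation with $j$ open intervals takes $\lceil j/M\rceil$ slots. So the number of slots is at most $1+G+J/M$, where $G$ is the number of generations and $J$ is the number of splits.

*Generations.* Lay out the users of an interval $I$ along $[0,w(I)]$, each taking length equal to its weight. The winner is distributed as the user covering a uniform point $\xi$. The two parts weigh at most $\xi$ and $w(I)-\xi$, so their squared weights have expected sum at most $\frac23w(I)^2$.

The squared weights in generation $d$ thus have expected sum at most $(2/3)^dw(X)^2$. A nonempty interval weighs at least $w_{\min}$, and $w(X)\le N\rho\,w_{\min}$. By Markov's inequality,
$$\mathbb E[G]\le\sum_{d\ge0}\min\{1,(2/3)^d(N\rho)^2\}=O(\Lambda).$$
This argument does not depend on which parts are split further, so it also proves the claim about searches.

*Splits.* Given the smallest timer in an interval, the excesses of the other timers over it are independent exponentials with the original rates. For the analysis we may therefore assume that each user draws one timer at the start and keeps it.

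Let $S_n$ be the weight of $X$ up to and including $n$. If $n$ wins in an open interval $I$, then
$$S_n\le P(I)+w(I)<25M\,w(I).$$
So the part of $I$ ending at $n$, or the part starting at $n$, weighs more than $S_n/(50M)$. Here both parts include $n$.

Consider the shortest interval of $X$ that ends at $n$ and weighs more than $S_n/(50M)$, and the shortest such interval that starts at $n$, where they exist. These intervals do not depend on the timers, and $n$ must have the smallest timer in one of them. Each of the two events has probability at most $50Mw_n/S_n$. Therefore
$$\mathbb E[J]\le100M\sum_{n\in X}\frac{w_n}{S_n}\le100M\Bigl(1+\ln\frac{w(X)}{w_{\min}}\Bigr)\le100M\Lambda .$$
The middle inequality uses $w_n/S_n\le\ln\bigl(S_n/(S_n-w_n)\bigr)$ for every user but the first. ∎

### 8.5 Proof of Lemma 4

Suppose that $n\in X$ lies in block $B$ on channel $m$, and that $\ell_m>\mu+w_n$. Let $D$ be the last block placed on $m$, and put $d=w(D)$. By Lemma 1(a),
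$$w_n<\ell_m-\mu\le d\le w(B).$$

Let $B^*$ be the first interval of the sketch whose weight is at least $d$. It is either $B$ or an earlier interval, so it contains a user of weight at most $w_n<d$. Hence $B^*$ is not a single user. It is a group, and (1) gives $P(B^*)\ge24Md$.

All intervals before $B^*$ weigh less than $d$, so they are placed after $D$. Thus a weight of at least $24Md$ is placed after $D$.

When $D$ was placed, every load was at least $\ell_m-d$. By Lemma 1(a), a channel that receives a later block ends with load at most $\mu+d<\ell_m+d$. So the weight placed after $D$ is less than $2Md$, a contradiction. ∎

### 8.6 Proof of Lemma 5

The plan is balanced by Lemma 4. It is ordered because $X_0$ is an initial segment of the ceiling order.

Let $\phi_0=\phi(w(X_0))$. Condition (E1) gives, for every channel,
$$(\mu-b_m)^+\le\ell_m-b_m\le(\mu+w_{\max}-b_m)^+ .$$
Summing over $m$ yields $\mu\le\phi_0\le\mu+w_{\max}$.

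Every channel that carries a user therefore has load at most $\phi_0+w_{\max}$. By the definition of $X_0$, this is at most the ceiling of its last user, and hence of all its users. So the plan is feasible.

If a user is waiting, let $n$ be the first user after $X_0$. Since $\phi(z+t)\le\phi(z)+t$ for $t\ge0$,
$$q\le C_n<\phi(w(X_0)+w_n)+w_{\max}\le\phi_0+2w_{\max}\le\mu+3w_{\max}.\qquad∎$$

### 8.7 Proof of Lemma 6

Let $\mathcal A$ denote the plan at the start of the sweep. Since $\mu(\mathcal A)\ge p$, we have $\sum_m(q-\ell_m)^+\le Ms$. Lemma 2(b) therefore gives the following bound.

$(*)$ If blocks are appended to $\mathcal A$ one at a time, and each block $B$ satisfies $\mu+w(B)\le q$ for the current value of $\mu$, then their total weight is at most $Ms$.

*Heavy blocks are announced users.* We show by induction that every interval reached in step 2 with weight above $\delta$ is an announced user. Suppose that this holds for the intervals before $B$.

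Each $\{n\}$ in $\mathcal H$ satisfied $L_n>\mu(\mathcal A+\mathcal H)$ just before it was added. For $n\in K$ this is because case (ii) failed. For a firm user it is because case (i) failed. Thus, at that moment,
$$\mu(\mathcal A+\mathcal H)+w_n<C_n\le q.\tag{4}$$
Case (iii) ensures that, throughout the loop,
$$\mu(\mathcal A+\mathcal H+\mathcal Z)<p+4\delta .\tag{5}$$

Append first $\mathcal H$ and then $\mathcal Z$ to $\mathcal A$. By (4), (5) and Lemma 1(b), the bound $(*)$ applies, so these lists together weigh at most $Ms$. The skipped users belong to $K$, and by (2) they weigh at most $2Ms$. Hence $P(B)\le3Ms$. If $B$ is a group, (1) gives $w(B)\le s/8=\delta$. This completes the induction. In particular, all tests in the sweep can be made from the public record.

*Regrouping.* Every user of $\mathcal Z$ weighs at most $\delta$, and their total weight is at most $Ms$. By (1), all blocks of $\mathcal Z'$ weigh at most $\delta$. Write $\mathcal A^\circ=\mathcal A+\mathcal H+\mathcal Z'$. Lemma 1(c) and (5) give
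$$\mu(\mathcal A^\circ)<p+5\delta.\tag{6}$$
If there is a stopping block $B$, the same lemma gives
$$\mu(\mathcal A^\circ+B)\ge p+3\delta.\tag{7}$$

*Feasibility and balance.* We apply Lemma 2(a) to each appended block.

- The users of $\mathcal H$ are appended in order of nonincreasing ceiling. Since $\mathcal A$ is ordered, their ceilings are at most those of its users. So (4) is the required hypothesis.
- By (6), a block of $\mathcal Z'$ is appended with $\mu+w<p+6\delta<q-\delta$. Every admitted user has ceiling above $q-\delta$: it is either a candidate, or was admitted before the phase and has ceiling at least $q$.
- A user $k$ appended in step 4 has $\mu+w_k<C_k$, and $C_k$ is the smallest ceiling in the plan.

Thus $\mathcal A'$ is feasible. In all three cases $\mu+w\le q$, so $(*)$ bounds the admitted weight by $Ms$. The new blocks are single users and the intervals of a sketch by increasing weight. By Lemmas 1(a) and 4, $\mathcal A'$ is balanced.

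*Order.* Let $n$ be waiting after the sweep, and suppose that it is not a marginal user outside $K$. It was waiting before the sweep, so its ceiling is at most those of the users of $\mathcal A$. If $n$ is not a candidate, then $C_n\le q-\delta$, which is below the ceilings of the newly admitted users. Otherwise $n\in X$. Skipped users are retired, so $n$ comes after all newly admitted users in the ceiling order. This proves the claim about order.

*Outcomes.* If the loop is left in case (i), then (A) holds. If it runs through all intervals, every user of $X$ is admitted or skipped, and (B) holds. Otherwise there is a stopping block $B$, and there are three cases.

- If $w(B)\le\delta$, then (7) and Lemma 1(b) give (A).
- If $B=\{k\}$ is heavier and is appended in step 4, then (7) gives (A).
- If $B=\{k\}$ is heavier and is not appended, then $\mathcal A'=\mathcal A^\circ$ and $L_k\le\mu(\mathcal A')$. For a firm user $k$ this gives (A). For $k\in K$, together with (7), it gives (C). ∎

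### 8.8 Proof of Lemma 7

By (2), each of the first $2M$ marginal users is preceded by weight less than $2Ms$ in the threshold order. A group containing it would weigh less than $s/12$, contradicting (2). So the members of $K$ are announced, and $K$ is public.

Whenever (A) holds, no marginal user is waiting. The plan is then good by Lemma 6, and the phase ends. We follow the phase for as long as (A) fails.

*First sweep.* Let $\mathcal A_1$ be the resulting plan. We claim that no marginal user outside $K$ is waiting. This is trivial if $K$ contains all marginal users, so suppose that $|K|=2M$.

Under (C), a member of $K$ is retired. The same holds under (B), because $w(K)>12M\delta>Ms$ and so not all of $K$ is admitted. Marginal users outside $K$ have thresholds no larger than that of this member, so they are retired too. This proves the claim, and $\mathcal A_1$ is good.

Under (B), no candidate is waiting and the phase ends. Under (C), the weights of any two marginal users differ by less than $2\delta$, so Lemma 1(b) gives
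$$\mu(\mathcal A_1+\{k'\})\ge p+\delta\quad\text{for every waiting marginal user }k'.\tag{8}$$

*Second sweep.* Suppose that a marginal user is waiting. Then $K=\{k^*\}$, where $k^*$ has the largest threshold among all waiting marginal users. If $k^*$ were admitted, (8) and Lemma 1(b) would give (A). So $k^*$ is not admitted, and under either (B) or (C) it is retired. Then no marginal user is waiting, and the plan is good.

*Last sweep.* Once no marginal user is waiting, any further sweep has $K=\varnothing$. It produces a good plan, and (C) is impossible, so it ends the phase. There are thus at most three sweeps.

At the end of the phase, either $\mu\ge p+\delta$ and all waiting users have ceilings at most $q$, or $\mu\ge p$ and all waiting users have ceilings at most $q-\delta$. In both cases the new slack is at most $s-\delta=7s/8$. ∎

### 8.9 Proof of Theorem 2

By Lemmas 5 and 7, the plan is good at the start and end of every phase, and the slack at the start of phase $j$ is less than $3w_{\max}(7/8)^{j-1}$. A waiting user has $C_n>\mu+w_n$, so the slack exceeds $w_{\min}$ whenever a phase starts. There are therefore at most $1+\log_{8/7}(3\rho)$ phases, whatever the random choices. Each sketch or search ends after at most $N$ splits, so the mechanism always terminates.

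The final plan is balanced and feasible and has no waiting user. Its schedule satisfies (E1), (E2) and (E3), and is a Nash equilibrium. Each user can find its own decision, because the block weights are public and it knows its own block, if any.

The initialization uses two sketches and one search. A phase uses at most eight sketches and a constant number of further measurements. By Lemma 3, each sketch or search takes $O(\Lambda)$ slots in expectation, conditionally on everything before it. The expected total is $O(\Lambda\log(2\rho))$, which is the stated bound. Each slot adds $O(M)$ numbers to the record. ∎

### 8.10 Proof of Theorem 3

(a) We use the following theorem of Guha and McGregor [17]. A randomized algorithm that finds the exact median of an adversarially ordered stream of $t$ integers of $O(\log t)$ bits, with error probability at most $1/100$ and $\operatorname{polylog}t$ bits of memory, needs $\Omega(\log t/\log\log t)$ passes.

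Let $x_1,\dots,x_t\in\{1,\dots,U\}$ with $U=t^{O(1)}$, and let the median $x^*$ be the $k$-th largest value. Take one channel with $b_1=0$. For each $x_i$, create $U$ users of weight $1$ and threshold
$$(k-1)U+x_i-\tfrac12 .$$
Then $N=tU$. Other population sizes are obtained by adding users of threshold $-1$. Let $S$ be the number of offloading users in an equilibrium.

- If $S\le(k-1)U+x^*-1$, then (E3) forces all users with $x_i\ge x^*$ to offload. Hence $S\ge kU$, a contradiction.
- If $S\ge(k-1)U+x^*+1$, then (E2) allows only users with $x_i>x^*$ to offload. Hence $S\le(k-1)U$, a contradiction.

So $S=(k-1)U+x^*$, and every equilibrium reveals the median.

Suppose that a mechanism uses at most $T$ expected slots on all such instances. We may assume $T\le\log N$. A streaming algorithm stores the public record and simulates each slot in two passes. The first selects a uniformly random contender by reservoir sampling, and the second counts the pilots. This is possible because a user's action depends only on its data, the record and fresh coins. One last pass counts the offloading users.

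Stopping after $100T$ slots causes an error with probability at most $1/100$. The simulation makes $O(T+1)$ passes and uses $O(\log^2N)$ bits. The cited theorem gives $T=\Omega(\log N/\log\log N)$.

(b) Let all backgrounds be zero. Choose a uniformly random set of $M$ *active* users with threshold $1/2$, and give the other $M$ users threshold $-1$. In an equilibrium, (E2) keeps the inactive users local and prevents two users from sharing a channel. Condition (E3) then forces all active users to offload. So the active users are assigned bijectively to the channels.

Fix all coins. A broadcast string determines a map $h$ that sends each user to the decision it would take if it were active. The number of $M$-element sets that $h$ maps bijectively onto the channels is
$$\prod_{m=1}^M|h^{-1}(m)|\le2^M,$$
by the inequality of arithmetic and geometric means. There are fewer than $2^{\beta+1}$ strings, and $\binom{2M}{M}\ge4^M/(2M+1)$. The success probability is therefore at most $2^{\beta+1-M}(2M+1)$.

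The same bound holds after averaging over the coins. Requiring it to be at least $1/2$ gives the claim. ∎
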